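# Sharp Orders of Well-Posedness for Concave Polynomial Equilibrium Problems on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's first criterion for the M-well-posedness of generalized set equilibrium problems rests on concavity and a strictness condition, and it gives no rate. We determine the best Hölder rates that these hypotheses can give for single-valued polynomial bifunctions $f(x,y)$ of degree $d$ on polytopes in $\mathbb R^n$, $n\ge2$, with a polyhedral ordering cone. With one objective, the worst order is exactly $d$. If strictness is dropped, it lies between $\lfloor d/5\rfloor^{n^2}$ and $2\,n!\,d^{n^2}$ for $d\ge10$. With two or more objectives, it grows like $d^{n^2+n}$ for fixed $n$ and a fixed cone, even under both hypotheses. This is also the worst growth when neither hypothesis is assumed. The same results hold for B-well-posedness.

## 1. Introduction and Preliminaries

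Let $K\subset\mathbb R^n$ be a polytope with nonempty interior, and let $Y\neq\{0\}$ be a finite dimensional normed space. Let $C=\{\eta\in Y:\xi_j(\eta)\ge0,\ j=1,\dots,m\}$ be a pointed cone with nonempty interior, where the $\xi_j$ are linear functionals of norm one. Let $f:\mathbb R^n\times\mathbb R^n\to Y$ be a polynomial mapping of total degree at most $d\ge1$ with $f(x,x)=0$. The *polynomial equilibrium problem* (PEP) asks for $\bar x\in K$ such that
$$f(\bar x,y)\notin-\operatorname{int}C\qquad\forall y\in K. \tag{1}$$
Its solution set $\Omega$ is always assumed nonempty. We call (PEP) *scalar* if $Y=\mathbb R$ and $C=\mathbb R_+$.

This is the generalized set equilibrium problem of Lin [1] in the case where $f$ is single-valued and independent of the auxiliary variable $s\in T(x)$. Extending the work of Bianchi, Kassay, and Pini [2], Lin gave three criteria for M-well-posedness and compared it with B-well-posedness. These notions go back to [3] and [4], respectively. For (PEP), the assumptions of the first criterion [1, Theorem 10] reduce to the following two.

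- **(H1)** For every $y\in K$ and every $j$, the function $\xi_jf(\cdot,y)$ is concave on $K$.
- **(H2)** $f(z,y)\notin-C$ for all $z\in\Omega$ and $y\in K\setminus\Omega$.

We ask how far the conclusion can be made quantitative, that is, for which orders $\alpha$ a residual $\varepsilon$ guarantees a distance $O(\varepsilon^{1/\alpha})$ from $\Omega$. For fixed $n\ge2$ and $C$, the worst orders are as follows (Corollary 11).

| | (H1) and (H2) | (H1) only |
|---|---|---|
| scalar | $d$ | $\Theta(d^{n^2})$ |
| $\dim Y\ge2$ | $\Theta(d^{n^2+n})$ | $\Theta(d^{n^2+n})$ |

Our examples have unique solutions, while the upper bounds in the table allow any nonempty $\Omega$. The examples are instances of Lin's problem, so they also limit any quantitative form of the criterion in its full generality. The upper bounds are claimed only for (PEP).

For finite polynomial systems, Kollár [5] gives an example of order $d^n$ and a nearly matching bound at isolated zeros. Related bounds for convex systems and for semialgebraic functions are in [6, 7], and polynomial vector optimization is treated in [8]. The closest work is that of Li, Mordukhovich, Nghia, and Pham [9] on maxima of polynomials over infinite index sets. For a scalar problem on a cube, it gives an order $d^{O(n^2)}$. We know of no earlier lower bound beyond $d^{O(n)}$ for concave equilibrium problems.

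Our examples use the chain of powers in [5, Example 1] once for each link of a second chain. The difficulty is to reconcile this with (H1), (H2), and $f(x,x)=0$. The scalar upper bound follows the pattern of facial reduction [10, 11], with each step driven by a volume estimate. The vector upper bound adapts the methods of [9] and of D'Acunto and Kurdyka [12].

As in [1], put
$$\Phi(x)=\{\eta\in f(x,K):f(x,K)\cap(\eta-\operatorname{int}C)=\emptyset\},$$
and let $\Omega(\epsilon)=\{x\in K:\Phi(x)\cap(C-\epsilon)\ne\emptyset\}$ for $\epsilon\in C$. We also use the gap function
$$g(x)=\max_{y\in K}\min_j\bigl(-\xi_jf(x,y)\bigr). \tag{2}$$
On $K$ it is nonnegative, Lipschitz, and semialgebraic, and its zero set is $\Omega$. In the scalar case, $\Phi(x)=\{-g(x)\}$. We write $u\lesssim v$ if $u\le cv$ for a constant $c>0$ that may depend on the problem, but not on the points or small parameters involved.

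**Definition 1.** The *M-order* $\alpha_M$ is the infimum of those $\alpha>0$ for which $\operatorname{dist}(x,\Omega)^\alpha\lesssim\operatorname{dist}(0,\Phi(x))$ on $K$. The *B-order* $\alpha_B$ is the infimum of those $\alpha>0$ for which $\operatorname{dist}(x,\Omega)^\alpha\lesssim\|\epsilon\|$ for all $\epsilon\in C$ and $x\in\Omega(\epsilon)$.

**Lemma 2.** *(i) $\Phi$ is upper Hausdorff continuous with nonempty compact values, and $\Phi(x)$ meets $-\operatorname{int}C$ if $x\notin\Omega$.*

*(ii) $\alpha_M\le\alpha_B$. If $\operatorname{dist}(x,\Omega)^\alpha\lesssim g(x)$ on $K$, then $\alpha_B\le\alpha$.*

*Proof.* (i) A maximizer $y$ in (2) gives a point $f(x,y)\in\Phi(x)$, which lies in $-\operatorname{int}C$ if $g(x)>0$. Since $K$ is compact and $\operatorname{int}C$ is open, the graph of $\Phi$ is compact. This gives the remaining assertions.

(ii) Choose $e\in C$ such that the closed unit ball around $e$ lies in $C$. If $\eta\in\Phi(x)$, then $x\in\Omega(\|\eta\|e)$, so $\alpha_M\le\alpha_B$. If $\eta\in\Phi(x)\cap(C-\epsilon)$, then every $y\in K$ admits an index $j$ with $\xi_jf(x,y)\ge\xi_j\eta\ge-\|\epsilon\|$. Hence $g(x)\le\|\epsilon\|$. □

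By Lemma 2(i), continuity, and compactness, (H1) and (H2) are indeed the only assumptions of [1, Theorem 10] that need checking.

We use standard facts on semialgebraic functions, namely selections, Puiseux expansions, and the Łojasiewicz gradient inequality; see [12, 13]. We also use three facts about polynomials.

**(F1)** A subset of $\mathbb C^a\times\mathbb C^b$ defined by polynomials of degrees at most $\delta_1\ge1$ and $\delta_2\ge1$ in the two groups of variables has at most $\binom{a+b}{a}\delta_1^a\delta_2^b$ irreducible components. This is the refined Bézout inequality [14, Section 12.3], applied to a linear section of the Segre–Veronese variety. The case $b=0$ is included.

**(F2)** If a polynomial mapping has rank at most $r$ at every point of a complex algebraic set, then the image of that set has dimension at most $r$. In particular, a polynomial has finitely many critical values.

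**(F3)** If $h\ne0$ is a polynomial of degree at most $\delta$ on $\mathbb R^k$, then the part of $\{|h|\le\varepsilon\}$ in a fixed bounded set has volume $\lesssim\varepsilon^{1/\delta}$. To see this, make $h$ a constant multiple of a monic polynomial in $x_1$ by a linear change of variables, factor it in $x_1$, and apply Fubini's theorem.

## 2. Orders of B-Well-Posedness and M-Well-Posedness

We begin with the lower bounds. Fix integers $n,q\ge2$. For $y\in[0,1]^n$, read the indices of $y$ modulo $n$ and put
$$w_i=y_{i-1}^q,\qquad r_i=y_i-w_i,\qquad R_i=\sum_{j\ne i}r_j^2. \tag{3}$$
The zero set of $R_i$ is the curve $\gamma_i(\tau)$ given by $y_{i+l}=\tau^{q^l}$ for $0\le l<n$. On this curve, $r_j=0$ for $j\ne i$, while $r_i,w_i>0$ if $0<\tau<1$.

Iterating the inequality $y_j\le y_{j-1}^q+\sqrt{R_i}$, valid for $j\ne i$, gives $y_{i+l}\le y_i^{q^l}+c\sqrt{R_i}$ for $0\le l<n$. Therefore
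$$|y|\lesssim y_i+\sqrt{R_i},\qquad w_i\lesssim y_i^{q^n}+R_i. \tag{4}$$
In both examples, the constants depend only on $n$ and $q$. The approximate solutions will be
$$x(t)=(t,t^D,\dots,t^{D^{n-1}}),\qquad D=q^{n+1},\quad t\downarrow0. \tag{5}$$

**Example 3.** There is a scalar (PEP) of degree at most $5q$ that satisfies (H1) and has $\Omega=\{0\}$ and $\alpha_M\ge q^{n^2}$.

*Solution.* Let $K=[0,1]^n$ and define
$$
\begin{aligned}
P(x,y)&=\sum_{i=1}^{n-1}r_i^2\bigl[w_i(x_i^q-y_i)-x_{i+1}-R_i\bigr],\\
f(x,y)&=x_n^qP(y,y)-y_n^qP(x,y).
\end{aligned}\tag{6}
$$
Then $f(x,x)=0$. Since $P(\cdot,y)$ is convex on $K$ and $P(y,y)\le0$, (H1) holds. Since $P(0,y)\le0$, we have $0\in\Omega$.

If $x_n>0$, then $f(x,y)<0$ at $y=(1/2,0,\dots,0)$. If $x_n=0$ and $x\ne0$, let $i$ be the largest index with $x_i>0$. At $y=\gamma_i(\tau)$ we have $f(x,y)=-y_n^qr_i^2w_i(x_i^q-\tau)<0$ for small $\tau>0$. Thus $\Omega=\{0\}$.

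Now let $x=x(t)$ with $t$ small. We claim that every bracket in (6) is nonpositive for all $y\in K$. This is clear if $y_i\ge x_i^q$. Otherwise, (4) gives
$$w_ix_i^q\le cx_i^q(x_i^D+R_i)\le x_{i+1}+R_i.$$
Hence $g(x(t))\lesssim x_n^q=t^{qD^{n-1}}=t^{q^{n^2}}$, whereas $|x(t)|\ge t$. □

With two objectives, we can gain another factor $q^n$ and satisfy (H2) as well.

**Example 4.** Let $\dim Y\ge2$, and let $q\ge8$ be even. There is a (PEP) of degree at most $38q$ that satisfies (H1) and (H2) and has $\Omega=\{0\}$ and
$$\alpha_M\ge q^{n^2+n}-2q-2. \tag{7}$$

*Solution.* A two-dimensional subspace through an interior point of $C$ meets $C$ in a copy of $\mathbb R^2_+$, and it meets $\operatorname{int}C$ in the interior of that copy. So we may assume that $Y=\mathbb R^2$ and $C=\mathbb R^2_+$.

Let $K=[0,\kappa]^n$, where $\kappa\in(0,1)$ is sufficiently small in terms of $n$ and $q$. Put
$$
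\begin{aligned}
\sigma&=r_1^8,&\mu&=y_1(y_1-x_1)-(y_n-x_n),\\
\zeta&=\sum_{j=2}^nr_j^3(y_j-x_j),\qquad&\lambda&=\sigma\mu+\zeta,
\end{aligned}
$$
and let $\lambda_0$ be the value of $\lambda$ at $x=0$. The functions $\mu,\zeta,\lambda$ are affine in $x$ and vanish at $x=y$. Define
$$
\begin{aligned}
Q_1&=w_1\bigl[\lambda(\sigma^2\mu^q+\zeta^2+R_1)-y_1^{25}\bigr]-R_1,\\
Q_i&=\lambda(1+w_ix_{i-1}^q)-\lambda_0(1+w_iy_i)-R_i\qquad(2\le i\le n),\\
Q&=\sum_{i=1}^nr_i^2Q_i,\qquad f=(f_1,f_2)=(-\lambda,\,-\lambda Q).
\end{aligned}\tag{8}
$$
Then $f(x,x)=0$ and $\deg f\le37q+4\le38q$.

*Step 1: (H1) holds.* It suffices to show that every $\lambda Q_i$ is convex in $x$. For $i\ge2$, this function is $\lambda^2(1+w_ix_{i-1}^q)$ plus an affine function. The Hessian of $(\lambda,u)\mapsto\lambda^2(1+wu^q)$ has nonnegative diagonal and determinant
$$2\lambda^2wqu^{q-2}\bigl[(q-1)(1+wu^q)-2qwu^q\bigr].$$
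This is nonnegative for $0\le u\le1$ and $0\le w\le1/4$.

For $i=1$, we need the convexity of $\lambda^2(\sigma^2\mu^q+\zeta^2+R_1)$. Let primes denote derivatives along a line in the $x$-space, and put $U=\sigma\mu\lambda'$ and $V=\sigma\lambda\mu'$. Then $U-V=\lambda\zeta'-\zeta\lambda'$. Since $0\le2q\mu^{q-2}\le1$ for small $\kappa$,
$$
\begin{aligned}
(\lambda^2\sigma^2\mu^q)''&=\mu^{q-2}\bigl[2U^2+4qUV+q(q-1)V^2\bigr]\\
&\ge-q\mu^{q-2}(U-V)^2\ge-(\lambda\zeta')^2-(\zeta\lambda')^2.
\end{aligned}
$$
On the other hand,
$$\bigl(\lambda^2(\zeta^2+R_1)\bigr)''=2(\zeta^2+R_1)\lambda'^2+8\lambda\lambda'\zeta\zeta'+2(\lambda\zeta')^2.$$
For small $\kappa$ we have $15\zeta^2\le2R_1$. The sum of the two second derivatives is therefore at least $(\lambda\zeta'+4\zeta\lambda')^2\ge0$.

*Step 2: Basic estimates.* For small $\kappa$, (4) gives $y_i/2-cR_i\le r_i\le y_i$. Hence
$$r_i^3\ge y_i^3/8-cR_i,\qquad\sigma^3\le y_1^{24}+cR_1. \tag{9}$$
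Next,
$$\lambda_0=y_1^{10}-y_1^8y_n+\sum_{j\ge2}y_j^4+O(|y|^{q+3}),$$
and Young's inequality gives $y_1^8y_n\le\frac34y_1^{32/3}+\frac14y_n^4$. As $q+3>10$, we obtain for small $\kappa$
$$0<\lambda_0\lesssim|y|^4\qquad(y\in K\setminus\{0\}). \tag{10}$$

We also have $\lambda(\sigma^2\mu^q+\zeta^2+R_1)=\sigma^3\mu^{q+1}+O(R_1)$ and $\mu\le y_1^2+x_n$. Since $q+1$ is odd and $w_1\le\kappa^q$, (9) yields
$$Q_1\le w_1y_1^{24}\bigl[(y_1^2+x_n)^{q+1}-y_1\bigr]-\tfrac34R_1. \tag{11}$$
For small $\kappa$, the bracket can be positive only if $y_1^2<x_n$, and then $y_1<(2x_n)^{q+1}\le x_n^q$. In that case, (4) bounds the first term of (11) by $c\kappa^{24}(x_n^D+R_1)$. Thus, on $K\times K$,
$$Q_1\le x_n^D-\tfrac12R_1. \tag{12}$$

*Step 3: $\Omega=\{0\}$ and (H2) holds.* Let $x=0$ and $y\ne0$. Then $Q_1<0$ by (11), and $Q_i=-\lambda_0w_iy_i-R_i<0$ for $i\ge2$. Here we use that $R_i=0$ implies $w_iy_i>0$. Some $r_i$ is nonzero, so (10) gives $f_2(0,y)>0$. In particular, $0\in\Omega$.

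Let $x\ne0$, and let $l$ be the largest index with $x_l>0$. If $l<n$, take $i=l+1$ and $y=\gamma_i(\tau)$. Then
$$\lambda=\lambda_0,\qquad Q=r_i^2\lambda_0w_i(x_l^q-\tau).$$
If $l=n$, take $y=\gamma_1(\tau)$. Then
$$\lambda=\sigma\mu,\qquad Q=r_1^2w_1(\sigma^3\mu^{q+1}-\tau^{25}),$$
where $\sigma/\tau^8\to1$ and $\mu\to x_n$ as $\tau\downarrow0$. In both cases, $\lambda>0$ and $Q>0$ for small $\tau>0$, so $x\notin\Omega$. Thus $\Omega=\{0\}$, and the inequality $f_2(0,y)>0$ gives (H2).

*Step 4: The points $x(t)$.* Let $x=x(t)$ and $i\ge2$, and write
$$Q_i=(\lambda-\lambda_0)(1+w_ix_{i-1}^q)+\lambda_0w_i(x_{i-1}^q-y_i)-R_i.$$
Since $\lambda-\lambda_0=-r_i^3x_i+O(tR_i)$, the first term is at most $-y_i^3x_i/8+ctR_i$ by (9). The second term is nonpositive unless $y_i<x_{i-1}^q$. In that case, (4) and (10) bound it by
$$cx_{i-1}^q(y_i^{q^n+3}+R_i)\le ct^q(y_i^3x_i+R_i).$$
Hence $Q_i\le-R_i/2$ for small $t$. With $\varepsilon=t^{D^n}$, this and (12) give
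$$Q(x(t),y)\le\varepsilon-\tfrac12\sum_ir_i^2R_i\qquad\forall y\in K. \tag{13}$$

It remains to find a small element of $\Phi(x(t))$. Put $a=4\varepsilon(t/2)^{-2q-2}$. At $y=(\rho,0,\dots,0)$ we have
$$\lambda=\rho^8\bigl(\rho(\rho-t)+x_n\bigr)+\rho^{3q}x_2,\qquad\sum_ir_i^2R_i=2\rho^{2q+2}.$$
For small $t$, this value of $\lambda$ is positive at $\rho=t$ and less than $-a$ at $\rho=t/2$. So it equals $-a$ for some $\rho\in[t/2,t]$, and there (13) gives $f_2=aQ\le-2\varepsilon$.

Let $y^*$ minimize $f_2(x(t),\cdot)$ over $\{y\in K:f_1(x(t),y)\le a\}$. No point of $K$ strictly improves both components at $y^*$, so $f(x(t),y^*)\in\Phi(x(t))$. We may assume $|\lambda|\le1$, so (13) gives $f_2\ge-\varepsilon$ wherever $\lambda\ge0$. Hence $-a\le\lambda<0$ at $y^*$. Since $Q$ is bounded,
$$\operatorname{dist}\bigl(0,\Phi(x(t))\bigr)\lesssim a\lesssim t^{D^n-2q-2}.$$
This proves (7). □

We turn to the upper bounds. For scalar problems, (H2) removes all dependence on the dimension.

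**Theorem 5.** *If a scalar (PEP) satisfies (H1) and (H2), then $\operatorname{dist}(x,\Omega)^d\lesssim g(x)$ on $K$.*

*Proof.* We may assume $\Omega\ne K$. By (H1), $g$ and $\Omega$ are convex. For $y$ in the relative interior of $\Omega$, the concave function $f(\cdot,y)$ is nonnegative on $\Omega$ and vanishes at $y$, so it vanishes on $\Omega$. Consequently, for every $z\in\Omega$, the polynomial $f(z,\cdot)$ vanishes on $\operatorname{aff}\Omega$. By (H2), $\Omega=K\cap\operatorname{aff}\Omega$.

Cut $K$ into polytopes by finitely many hyperplanes whose intersection is $\operatorname{aff}\Omega$. Then $\Omega$ is a face of every piece. For each piece, take the convex hull of its vertices outside $\Omega$, and let $V$ be the union of these hulls. The set $V$ is compact and disjoint from $\Omega$. Every $x\in K\setminus\Omega$ has the form $x=z+t(v-z)$ with $z\in\Omega$, $v\in V$, and $0<t\le1$. In particular, $\operatorname{dist}(x,\Omega)\lesssim t$.

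If $y=z+\theta(x-z)$ with $0\le\theta\le1/2$, then
$$0=f(y,y)\ge(1-\theta)f(z,y)+\theta f(x,y),$$
so $0\le f(z,y)\le g(x)$. Thus the polynomial $p(\tau)=f(z,z+\tau(v-z))$, of degree at most $d$, satisfies $|p|\le g(x)$ on $[0,t/2]$. Lagrange interpolation gives $p(1)\lesssim t^{-d}g(x)$. By (H2), $p(1)\ge\min_{\Omega\times V}f>0$. Hence $t^d\lesssim g(x)$. □

To treat scalar problems without (H2), we need two lemmas. Part (ii) of the first one uses the identity $f(x,x)=0$, and it is what lowers the exponent from $n^2+n$ to $n^2$.

**Lemma 6.** *Let a scalar (PEP) satisfy (H1), and let $E\subset K$ be a polytope of dimension $k\ge1$. The estimate*
$$\operatorname{vol}_k\{x\in E:0<g(x)\le\varepsilon\}\lesssim\varepsilon^{1/\delta} \tag{14}$$
*holds (i) with $\delta=d^{n+1}$ for every $k$, and (ii) with $\delta=2d$ if $k=n$.*

*Proof.* (i) Identify $\operatorname{aff}E$ with $\mathbb R^k$. For a face $F$ of $K$, consider the pairs $(x,y)$ in the complexification of $\operatorname{aff}E\times\operatorname{aff}F$ such that $y$ is a critical point of $f(x,\cdot)$ along $\operatorname{aff}F$. Let $\Gamma_F\subset\mathbb C^{k+1}$ be their image under $(x,y)\mapsto(x,-f(x,y))$. Every point $(x,g(x))$ with $x\in E$ lies in some $\Gamma_F$.

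By (F2), $\Gamma_F$ has finite fibers over $x$, so its Zariski closure has dimension at most $k$. Let $H_F(x,u)=0$ be the reduced equation of the union of its $k$-dimensional components. A generic line meets $\Gamma_F$ in exactly $\deg H_F$ points. The preimage of this line is defined by equations of degree at most $d$ in at most $n+1$ variables, namely $y$ and the parameter of the line. So (F1) gives $\deg H_F\le d^{n+1}$.

Divide $H_F$ by the largest possible power of $u$, and then put $h_F=H_F(\cdot,0)\ne0$. The components of smaller dimension lie over a null subset of $\mathbb R^k$. Hence almost every $x\in E$ with $g(x)>0$ satisfies $H_F(x,g(x))=0$ for some $F$, and so $|h_F(x)|\lesssim g(x)$. Now apply (F3).

(ii) Put $A(x)=\nabla_yf(x,x)=-\nabla_xf(x,x)$. A short step from $x$ in the direction $-A(x)$, together with Taylor's formula, gives
$$\min\{\operatorname{dist}(x,\partial K),|A(x)|\}^2\lesssim g(x).$$
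If $A\not\equiv0$, apply (F3) to a nonzero component of $A$ and to the equations of the facets of $K$.

If $A\equiv0$, then (H1) gives $f\le0$ on $K\times K$. Thus $|f(x,y_0)|\le g(x)$ for every $y_0\in K$. Either (F3) applies to some $f(\cdot,y_0)$, or $f\equiv0$ and the set in (14) is empty. □

A convex set of small volume is thin in some direction. For a nested semialgebraic family, a single direction serves for all its members.

**Lemma 7.** *Let $(B_\varepsilon)_{\varepsilon>0}$ be an increasing, uniformly bounded, semialgebraic family of compact convex subsets of $\mathbb R^k$ containing $0$. Suppose that $\operatorname{vol}_kB_\varepsilon\lesssim\varepsilon^{k\theta}$ for a rational $\theta>0$. Then there is a unit vector $a_0$ such that $|\langle a_0,x\rangle|\lesssim\varepsilon^\theta$ for all $\varepsilon>0$ and $x\in B_\varepsilon$.*

*Proof.* It suffices to consider small $\varepsilon$. By John's ellipsoid theorem, the minimal width of $B_\varepsilon$ is $\lesssim\varepsilon^\theta$. So we can choose unit vectors $a(\varepsilon)$, semialgebraic in $\varepsilon$, with $|\langle a(\varepsilon),x\rangle|\lesssim\varepsilon^\theta$ on $B_\varepsilon$. Truncating the Puiseux expansion gives
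$$a(\varepsilon)=\sum_{i=0}^p\varepsilon^{\theta_i}a_i+O(\varepsilon^\theta),\qquad0=\theta_0<\dots<\theta_p<\theta,\quad|a_0|=1.$$
A point $x\in B_\varepsilon$ lies in $B_{2^j\varepsilon}$ for $j=0,\dots,p$. Hence, uniformly in $x$,
$$\sum_{i=0}^p(2^{\theta_i})^j\,\varepsilon^{\theta_i}\langle a_i,x\rangle=O(\varepsilon^\theta)\qquad(j=0,\dots,p).$$
The Vandermonde matrix of this system is invertible and independent of $\varepsilon$. Therefore $\langle a_0,x\rangle=O(\varepsilon^\theta)$. □

**Theorem 8.** *If a scalar (PEP) satisfies (H1), then $\operatorname{dist}(x,\Omega)^\alpha\lesssim g(x)$ on $K$ with $\alpha=2\,n!\,d^{n^2}$.*

*Proof.* Translate so that $0\in\Omega$. Put $\delta_k=d^{n+1}$ for $k<n$ and $\delta_n=2d$, and let $\alpha_k=\prod_{i=1}^ki\delta_i$. Then $\alpha_n=\alpha$. We prove by induction on $k$ that
$$\operatorname{dist}(x,\Omega)\lesssim g(x)^{1/\alpha_k}\qquad(x\in E) \tag{15}$$
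for every polytope $E$ of dimension $k$ with $\Omega\subset E\subset K$. This is trivial for $k=0$. For $k\ge1$ there are two cases.

*Case 1: $\dim\Omega=k$.* Let $x\in E\setminus\Omega$ and $r=\operatorname{dist}(x,\Omega)$. The set
$$x+\frac{r}{2\operatorname{diam}K}(\Omega-x)$$
lies in $E\setminus\Omega$ and has volume $\gtrsim r^k$. By convexity, $g\le g(x)$ on this set. Lemma 6 gives $r^k\lesssim g(x)^{1/\delta_k}$, which implies (15).

*Case 2: $\dim\Omega<k$.* Now $\Omega$ is a null set in $\operatorname{aff}E$. By Lemma 6, we may apply Lemma 7 to $B_\varepsilon=\{x\in E:g(x)\le\varepsilon\}$ with $\theta=1/(k\delta_k)$. We obtain a unit vector $a_0\in\operatorname{span}E$ with $|\langle a_0,x\rangle|\lesssim g(x)^\theta$ on $E$.

The polytope $E'=E\cap a_0^\perp$ contains $\Omega$ and has dimension less than $k$. Hoffman's error bound for linear systems [15] gives $\operatorname{dist}(x,E')\lesssim|\langle a_0,x\rangle|$ on $E$. So every $x\in E$ admits $x'\in E'$ with $|x-x'|\lesssim g(x)^\theta$. Since $g$ is Lipschitz, $g(x')\lesssim g(x)^\theta$. By the induction hypothesis,
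$$\operatorname{dist}(x,\Omega)\lesssim g(x)^\theta+g(x)^{\theta/\alpha_{k-1}}\lesssim g(x)^{1/\alpha_k}.$$
Taking $E=K$ completes the proof. □

To show that Example 4 has the largest possible growth, we need a variant of the effective gradient inequality of [12]. In this variant, the variables that occur linearly contribute no power of the degree.

**Lemma 9.** *Let $L(z,\omega)$ be a polynomial on $\mathbb R^a\times\mathbb R^b$ of degree at most $\delta\ge1$ in $z$ and at most $1$ in $\omega$. Let $\Pi\subset\mathbb R^{a+b}$ be a polytope, and put $\Delta=6^{a+b}\delta^a$. Then $L^{1-1/(2\Delta)}\lesssim|\nabla L|$ at all points of $\Pi$ where $L$ is positive and sufficiently small.*

*Proof.* We may assume that $L(\Pi)$ contains all small $\varepsilon>0$, since otherwise the assertion is vacuous. Let $\varphi(\varepsilon)$ be the minimum of $|\nabla L|^2$ on $\Pi\cap\{L=\varepsilon\}$. By semialgebraicity and the Łojasiewicz gradient inequality, $\varphi(\varepsilon)\sim c\varepsilon^\beta$ with $c>0$ and a rational $\beta<2$.

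Put $H=(L,|\nabla L|^2)$. A point attaining $\varphi(\varepsilon)$ lies in the relative interior of a face $F$ of $\Pi$. There $H|_{\operatorname{aff}F}$ has rank at most one, because otherwise it would be locally open. A single face $F$ occurs for a sequence $\varepsilon_\nu\downarrow0$. Let $X$ be the set where the complexification of $H|_{\operatorname{aff}F}$ has rank at most one. By (F2), the Zariski closure of $H(X)$ is the union of a curve and finitely many points.

The part of $X$ that $H$ maps into a generic line is defined by polynomials of degrees at most $3\delta$ in $z$ and $3$ in $\omega$. By (F1), it has at most $\Delta$ components. So the curve has degree at most $\Delta$, and a nonzero polynomial of degree at most $\Delta$ vanishes at $(\varepsilon_\nu,\varphi(\varepsilon_\nu))$ for all large $\nu$.

Two distinct monomials of this polynomial must have the same order in $\varepsilon$. This means that $i+j\beta=i'+j'\beta$ with $0<|j-j'|\le\Delta$. Since $\beta<2$, we get $\beta\le2-1/\Delta$, which is the assertion. □

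**Theorem 10.** *Every (PEP) satisfies $\operatorname{dist}(x,\Omega)^\alpha\lesssim g(x)$ on $K$ with $\alpha=6^n(6md)^{n^2+n}$.*

*Proof.* Put
$$P=\prod_j(-\xi_jf),\qquad G(x)=\max_{y\in K}\prod_j\max\{-\xi_jf(x,y),0\}.$$
Then $\deg P\le md$, $G\lesssim g$, and the zero set of $G$ in $K$ is $\Omega$. Near a point $x$ with $G(x)>0$, the function $G$ is the maximum of $P$ over a compact neighborhood in $K$ of the maximizers at $x$.

Let $x_0\in K\setminus\Omega$, $\varepsilon=G(x_0)$, and $r=\operatorname{dist}(x_0,\Omega)$. It suffices to prove $r\lesssim\varepsilon^{1/\alpha}$ for small $\varepsilon$. Let $x$ minimize
$$G^{1/\alpha}+2\varepsilon^{1/\alpha}r^{-2}|\cdot-x_0|^2$$
on $K$. Then $|x-x_0|<r$, so $0<G(x)\le\varepsilon$.

Let $E$ be the face of $K$ containing $x$ in its relative interior. Let $S$ be the compact set of gradients of $P(\cdot,y)$ at $x$ along $E$, where $y$ runs over the maximizers at $x$. Let $v$ be the element of least norm in $\operatorname{conv}S$. Danskin's formula for the directional derivative of a maximum gives
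$$|v|\le4\alpha\,G(x)^{1-1/\alpha}\varepsilon^{1/\alpha}/r. \tag{16}$$

Write $v$ as a convex combination of $l\le n+1$ elements of $S$, with positive weights $\omega_i$ and maximizers $y^i$. Let $F_i$ be the face of $K$ containing $y^i$ in its relative interior. Regard
$$L=\sum_{i=1}^l\omega_iP(x,y^i)$$
as a polynomial on the affine hull of $E\times F_1\times\dots\times F_l\times\Sigma$, where $\Sigma$ is the simplex of weights. At the chosen point, $L=G(x)$. The derivatives along $F_i$ vanish by maximality, and those along $\Sigma$ vanish because all the values $P(x,y^i)$ are equal. Thus $|\nabla L|=|v|$.

Only finitely many polynomials $L$ can occur, and each has finitely many critical values. So $v\ne0$ if $\varepsilon$ is small. The elements of $S$ used above then lie in the hyperplane $\langle\cdot,v\rangle=|v|^2$. By Carathéodory's theorem, we may therefore take $l\le n$.

Now Lemma 9 applies with $a\le n^2+n$, $b\le n-1$, and $\delta=md$. Since $2\Delta\le\alpha$, it gives $G(x)^{1-1/\alpha}\lesssim|v|$. Comparison with (16) completes the proof. □

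Combining the examples with the theorems gives the table in Section 1.

**Corollary 11.** *Fix $n\ge2$ and $C$. The following statements hold both for the supremum of $\alpha_M$ and for the supremum of $\alpha_B$, taken over the indicated problems (PEP) of degree at most $d$.*

*(i) For scalar problems satisfying (H1) and (H2), the supremum equals $d$.*

*(ii) For scalar problems satisfying (H1), and $d\ge10$, it lies between $\lfloor d/5\rfloor^{n^2}$ and $2\,n!\,d^{n^2}$.*

*(iii) Let $\dim Y\ge2$, $d\ge304$, and $q=2\lfloor d/76\rfloor$. For problems satisfying (H1) and (H2), it lies between $q^{n^2+n}-2q-2$ and $6^n(6md)^{n^2+n}$. The same bounds hold if either or both hypotheses are omitted.*

*Proof.* By Lemma 2(ii), the upper bounds follow from Theorems 5, 8, and 10. The lower bound in (i) is attained by $f(x,y)=\sum_i(y_i^d-x_i^d)$ on $[0,1]^n$. The other lower bounds follow from Examples 3 and 4. □

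Lin's second criterion [1, Theorem 14] includes the further assumption
$$\Phi(x)\subset f(x,\Omega)\qquad\forall x\in K\setminus\Omega. \tag{17}$$
When the solution is unique, this restores the order $d$ for any number of objectives. So the two criteria, which have the same qualitative conclusion, guarantee very different rates.

**Corollary 12.** *If (PEP) satisfies (H1) and (17), and $\Omega=\{z\}$, then $\alpha_M\le\alpha_B\le d$.*

*Proof.* By (17) and Lemma 2(i), $f(x,z)\in-\operatorname{int}C$ for all $x\in K\setminus\{z\}$. Hence each $u_j=-\xi_jf(\cdot,z)$ is convex on $K$, vanishes at $z$, and is positive elsewhere on $K$. Theorem 5, applied to the bifunction $u_j(y)-u_j(x)$, gives $|x-z|^d\lesssim u_j(x)$. Since $g\ge\min_ju_j$, Lemma 2(ii) completes the proof. □

## References

[1] Y.-C. Lin, "Well-posedness for generalized set equilibrium problems," *Abstract and Applied Analysis*, vol. 2013, Article ID 419053, 7 pages, 2013.

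[2] M. Bianchi, G. Kassay, and R. Pini, "Well-posedness for vector equilibrium problems," *Mathematical Methods of Operations Research*, vol. 70, pp. 171–182, 2009.

[3] E. Miglierina and E. Molho, "Well-posedness and convexity in vector optimization," *Mathematical Methods of Operations Research*, vol. 58, pp. 375–385, 2003.

[4] E. Bednarczuk, "An approach to well-posedness in vector optimization: consequences to stability," *Control and Cybernetics*, vol. 23, pp. 107–122, 1994.

[5] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Periodica Mathematica Hungarica*, vol. 38, pp. 213–221, 1999.

[6] J. M. Borwein, G. Li, and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets," *SIAM Journal on Optimization*, vol. 24, pp. 498–527, 2014.

[7] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications," arXiv:2211.10034.

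[8] T. S. Pham, X. D. H. Truong, and J.-C. Yao, "The global weak sharp minima with explicit exponents in polynomial vector optimization problems," *Positivity*, vol. 22, pp. 219–244, 2018.

[9] G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham, "Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates," *Mathematical Programming*, vol. 168, pp. 313–346, 2018.

[10] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications*, vol. 83, pp. 495–530, 1981.

[11] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization*, vol. 10, pp. 1228–1248, 2000.

[12] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Annales Polonici Mathematici*, vol. 87, pp. 51–61, 2005.

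[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, Germany, 1998.

[14] W. Fulton, *Intersection Theory*, Springer, Berlin, Germany, 2nd edition, 1998.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.
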